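# The floating-point precision needed for resultants of Gaussian polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elimination reduces a polynomial system to a univariate resultant. If its coefficients are floating-point numbers, the precision they need and the cost of the fastest root finders are governed by the logarithm of the relative condition number of its roots. We determine the order of this logarithm for $k$ equations of degree $n$ in $k$ variables, with $k\ge2$ fixed and independent complex Gaussian coefficients in the hyperbolic or the elliptic basis. With probability tending to $1$ as $n\to\infty$, it is $O(\sqrt{n^{k-1}\log n})$ for every root, and $\Omega(\sqrt{n^{k-1}\log n})$ for all but a vanishing fraction of the roots. In particular, these resultants are not polynomially conditioned. With high probability, their $d=n^k$ roots can nevertheless be isolated from the rounded coefficients in $\widetilde O(d^{3/2-1/(2k)})$ bit operations, which is $\widetilde O(d^{5/4})$ for two curves.

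---

A standard way to solve $k$ equations of degree $n$ in $k$ unknowns is to eliminate all the variables but one. This produces the resultant $R$, a univariate polynomial of degree $d=n^k$. Its coefficients spread over many orders of magnitude, so it is natural to store them as floating-point numbers. We ask how many significant bits they need, for a typical system, if the roots are to survive the rounding.

The work of Imbach and Moroz [9] turns this into a question of complexity. Extending [14], they compute the roots in time quasi-linear in $d\log\kappa$, where $\kappa$ is the largest relative condition number of a root. By comparison, the bound for Pan's factorization algorithm [16] is at least quadratic in $d$. Resultants are one of their motivations, and they run their solver on resultants of random bivariate polynomials with $n\le100$, at a precision logarithmic in $d$. They do not estimate $\kappa$ for this family.

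Earlier results point in several directions. A random elliptic system is itself polynomially conditioned with high probability [18]. Elimination is numerically unstable in the worst case [15, 8]. Noferini and Townsend [15] also remark, without quantifying it, that the scalar resultant is typically close to zero on large regions. For characteristic polynomials of Gaussian matrices, the normwise condition number is exponential, but simulations suggest that the componentwise one is small [3]. We know of no average-case bound for the resultant.

The closest probabilistic results are due to Michelen and Yakir. They prove a central limit theorem at scale $\sqrt n$ for the logarithmic energy of the zeros of a univariate elliptic polynomial [12], and a law of large numbers for the discriminant in the hyperbolic case [13]. We need a bound at the scale of the fluctuations for resultants, in both bases and in any fixed dimension, with moments of growing order.

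We show that the number of bits lost has order $\sqrt{n^{k-1}\log n}$. The idea is that, at a fixed $x$, the value $R(x)$ is a form of degree $\Theta(n^{k-1})$ in only $\Theta(n^{k-1})$ Gaussian variables. The ordinary fluctuations of their norm then change $\log|R(x)|$ by about $\sqrt{n^{k-1}}$. The rounding errors on a circle are governed by the highest peak of $|R|$ on that circle, and most roots lie in regions where $|R|$ is far smaller.

Section 1 gives the precise statements. Section 2 proves that $\log|R(x)|$ is concentrated. We derive the upper bound in Section 3 and the matching lower bound in Section 4. Section 5 applies them to root finding.

## 1. Preliminaries

*Notations.* The integer $k\ge2$ is fixed and $n$ is large enough. We let
$$d=n^k,\qquad \delta=n^{k-1},\qquad N=\binom{n+k-1}{k-1}\sim\frac{\delta}{(k-1)!}.$$
The letter $C$ denotes constants that depend only on $k$ and may change from line to line. Logarithms are natural, and $\widetilde O$ hides logarithmic factors. The disk of center $x$ and radius $\rho$ is $D(x,\rho)$, and $dd^c=\frac{i}{2\pi}\partial\bar\partial$.

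We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $\xi$ denotes a standard complex Gaussian variable, with $\mathbb E|\xi|^2=1$.

### 1.1 Relative condition number

For $g=\sum g_jx^j$, let $\widetilde g(r)=\sum|g_j|r^j$. As in [9], the relative condition number of a simple root $\zeta\neq0$ is
$$\operatorname{cond}(g,\zeta)=\frac{\widetilde g(|\zeta|)}{|\zeta g'(\zeta)|}.$$
If $\deg g\le d$, Cauchy's inequalities give
$$\max_{|x|=r}|g(x)|\le\widetilde g(r)\le(d+1)\max_{|x|=r}|g(x)|.\tag{1}$$
An *$m$-bit perturbation* of $g$ is a polynomial $\sum g_j(1+\varepsilon_j)x^j$ with all $|\varepsilon_j|\le2^{-m}$.

### 1.2 Gaussian systems and their resultants

We write $z=(x,y)$, with $x=z_1$ and $y=(z_2,\dots,z_k)$. For $\alpha\in\mathbb N^k$ with $|\alpha|\le n$, we let $\alpha_0=n-|\alpha|$. A *Gaussian system* is
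$$f_a(z)=\sum_{|\alpha|\le n}\sigma_\alpha\,\xi_{a,\alpha}\,z^\alpha,\qquad 1\le a\le k,$$
where the $\xi_{a,\alpha}$ are independent copies of $\xi$. It is *hyperbolic* if $\sigma_\alpha=1$, and *elliptic* if $\sigma_\alpha^2=n!/(\alpha_0!\cdots\alpha_k!)$. We consider only these two cases.

Let $\operatorname{Res}$ be the resultant of $k$ polynomials of degree $n$ in $y$ [6, Ch. 3]. It is homogeneous of degree $\delta$ in each argument, and symmetric up to sign. Generic $F_1,\dots,F_{k-1}$ have $\delta$ common zeros $y^{(i)}$, and Poisson's formula says that $\operatorname{Res}(F_1,\dots,F_k)$ is $\prod_iF_k(y^{(i)})$ times a nonzero factor independent of $F_k$. We study
$$R(x)=\operatorname{Res}\big(f_1(x,\cdot),\dots,f_k(x,\cdot)\big).$$
Almost surely, $R$ has degree $d$, and its roots are simple and are the first coordinates of the $d$ solutions of the system, which lie in $(\mathbb C^*)^k$.

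For $|x|=r>0$, write $\alpha=(i,\beta)$ and
$$f_a(x,y)=\sum_{|\beta|\le n}\sqrt{v_\beta}\,X_{a,\beta}(x)\,y^\beta,\qquad v_\beta=\sum_i\sigma_{i,\beta}^2r^{2i}.\tag{2}$$
Then $X(x)$ is a standard Gaussian vector of $\mathbb C^{kN}$, and $R(x)$ is a form of degree $k\delta$ in $X(x)$. Its law depends only on $r$, so we can define
$$\mu(r)=\mathbb E\log|R(x)|,\qquad u(x)=\log|R(x)|-\mu(|x|).$$
Jensen's formula gives
$$|\mu(r)-\mu(r')|\le d\,|\log(r/r')|.\tag{3}$$

### 1.3 Distribution of the solutions

For $z\in(\mathbb C^*)^k$, let
$$K(z)=\sum_\alpha\sigma_\alpha^2|z^\alpha|^2,\qquad w_\alpha=\frac{\sigma_\alpha^2|z^\alpha|^2}{K(z)},\qquad \bar\alpha_a=\sum_\alpha w_\alpha\alpha_a\quad(0\le a\le k).$$
We use two classical facts [7, 11]. First, the expected counting measure of the solutions is $\nu=(dd^c\log K)^k$. Second, the moment map $(|z_1|,\dots,|z_k|)\mapsto(\bar\alpha_1,\dots,\bar\alpha_k)$ is a bijection onto the open simplex of side $n$, and it sends $(dd^c\log K)^k$ to $k!$ times the Lebesgue measure. The second fact holds for all positive weights and any number of variables. It implies
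$$\nu\{z:\ \min_{0\le a\le k}\bar\alpha_a\le\theta n\}\le C\theta d.\tag{4}$$

Let $\mathbb P_z$ and $\mathbb E_z$ refer to the Gaussian system conditioned on $f(z)=0$, and let $J$ be the Jacobian determinant. Given a measurable family of events $\mathcal E_z$, the Kac–Rice formula ([1, Ch. 6], [2, Ch. 13]) states that the expected number of solutions $z$ for which $\mathcal E_z$ holds is
$$\int\mathbb E_z\big[\mathbf 1_{\mathcal E_z}|J(z)|^2\big]\,(\pi K(z))^{-k}\,dz.$$
As $J(z)$ has degree $k$ in Gaussian variables, $\mathbb E_z|J|^4\le C(\mathbb E_z|J|^2)^2$. By Cauchy–Schwarz, this expected number is therefore at most
$$C\int\mathbb P_z(\mathcal E_z)^{1/2}\,d\nu(z).\tag{5}$$

### 1.4 Main results

The first theorem shows that the worst root and a typical root lose the same number of bits, up to a constant factor.

**Theorem 1 (Condition number).** *Fix $k\ge2$, and let $R$ be the resultant of a hyperbolic or elliptic Gaussian system of degree $n$.*

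*(i) With probability $1-O(1/n)$, every root $\zeta$ of $R$ satisfies*
$$\log\operatorname{cond}(R,\zeta)\le C\sqrt{n^{k-1}\log n}.$$

*(ii) For every fixed $0<c<\sqrt{k!/8}$, the expected number of roots such that*
$$\log\operatorname{cond}(R,\zeta)\le c\sqrt{n^{k-1}\log n}$$
*is $o(d)$.*

The second theorem deals with actual perturbations, as opposed to infinitesimal ones.

**Theorem 2 (Precision and root finding).** *Under the same assumptions, let $m_0=\lceil C\sqrt{n^{k-1}\log n}\,\rceil$ with $C$ large enough. Statements (i) and (ii) hold with probability $1-O(1/n)$.*

*(i) For $m\ge m_0$, the disks $D(\zeta,2^{-m/2}|\zeta|)$ around the roots of $R$ are disjoint, and every $m$-bit perturbation of $R$ has exactly one root in each of them.*

*(ii) Given the coefficients of the monic multiple of $R$, rounded to mantissas of $O(m_0)$ bits and exponents of $O(\log d)$ bits, all the roots of $R$ can be isolated in $\widetilde O(d^{3/2-1/(2k)})$ bit operations.*

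*(iii) Conversely, fix $0<c<\sqrt{k!/8}$ and let $m\log 2\le c\sqrt{n^{k-1}\log n}$. Any point of the unit circle chosen in advance is a root of an $m$-bit perturbation of $R$, with probability tending to $1$.*

The bound in (ii) does not include the computation of $R$. We do not determine the optimal constants, and we do not treat real or discrete coefficients such as those in the benchmarks of [9]. In the range of those benchmarks $\sqrt{n\log n}<22$, so they do not conflict with the growth found here.

## 2. Concentration of the resultant

Both parts of Theorem 1 rest on the following estimate.

**Lemma 3.** *For all $x\neq0$ and $1\le q\le\log n$, we have $\|u(x)\|_q\le C\sqrt{q\delta}$.*

In this section $x$ is fixed, and all the constants are independent of it. Let $H$ be the Hermitian space with orthonormal basis $(\sqrt{v_\beta}\,y^\beta)$. By (2), the $F_a=f_a(x,\cdot)$ are independent standard Gaussian vectors of $H$.

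Let $e_y\in H$ be the unit vector such that $\langle h,e_y\rangle=h(y)/\sqrt{K(x,y)}$, and let $\Pi(y)$ be the orthogonal projector on $e_y$. Both $\Pi$ and the positive form $\omega=dd^c_y\log K$ extend smoothly to $Z_0=\mathbb{CP}^{k-1}$. For $1\le j\le k-1$, let $Z_j\subset Z_0$ be the zero set of $F_1,\dots,F_j$. By Bertini's theorem, these intersections are almost surely transverse. For $0\le j\le k-1$ we define
$$T_j=\int_{Z_j}\Pi\;\omega^{k-1-j},$$
a positive operator of trace $\delta$.

The last operator $T_{k-1}$ is a sum of $\delta$ projectors. It measures the correlations between the factors in Poisson's formula. We bound $T_0$ in Section 2.1 and $T_{k-1}$ in Section 2.2, and we prove Lemma 3 in Section 2.3.

We let $\ell(t)=\log|t|-\mathbb E\log|\xi|$, and note that $\mathbb Ee^{s|\ell(\xi)|}<\infty$ for $s<2$. We will use the Brascamp–Lieb inequality in the following Gaussian form. Let $F$ be a standard Gaussian vector of $H$. Let $\lambda$ be a measure of mass $|\lambda|$ on the unit sphere of $H$ such that $\|\int ee^*\,d\lambda(e)\|\le s$. Then
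$$\log\mathbb E\exp\int\phi(\langle F,e\rangle)\,d\lambda(e)\le\frac{|\lambda|}{s}\log\mathbb Ee^{s\phi(\xi)}.\tag{6}$$
For finitely supported $\lambda$ and measurable real $\phi$, this is [5, Theorem 1] with exponents $s/\lambda(\{e\})$. For bounded continuous $\phi$, it extends to every $\lambda$ by weak approximation.

### 2.1 Bound on the initial operator

**Lemma 4.** *We have $\|T_0\|\le C\log^{k-1}n$ and $\|T_0\|_F^2\le C\delta$.*

*Proof.* Let $p_\beta=\sum_iw_{i,\beta}$. We describe $\beta$ by the $k$ integers
$$b_1=n-|\beta|=\alpha_0+\alpha_1,\qquad b_a=\alpha_a\quad(2\le a\le k),$$
whose sum is $n$, and we denote their means by $\bar b_a$. Invariance under rotation of each coordinate of $y$ shows that $T_0$ is diagonal. By the moment map in the variables $y$, its entries are
$$(T_0)_{\beta\beta}=(k-1)!\int p_\beta\,d\bar b,$$
where any $k-1$ of the $\bar b_a$ can serve as coordinates on the simplex.

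In the elliptic case, $(p_\beta)$ is the multinomial law with parameters $\bar b_a/n$. Dirichlet's integral gives $(T_0)_{\beta\beta}=\delta/N\le(k-1)!$, which proves both bounds.

In the hyperbolic case, $w_\alpha$ is proportional to $\prod_{a=0}^kt_a^{\alpha_a}$, with $t_0=1$ and $t_a=|z_a|^2$. Divide all the $t_a$ by the largest one, of index $a^*$. Let
$$\Sigma_a=\sum_{i=0}^nt_a^i,\qquad G_a(i)=t_a^i/\Sigma_a\quad(0\le i\le n).$$
The terms with $i\le n/k$ carry at least a fraction $1/k$ of $\Sigma_a$. Hence the normalizing sum of the $w_\alpha$ is at least $k^{-k}\prod_{a\ne a^*}\Sigma_a$, and
$$w_\alpha\le k^k\prod_{a\ne a^*}G_a(\alpha_a).$$
The law $G_a$ gives mass at most $t_a^i$ to $[i,n]$, so its mean is at most $\Sigma_a$. Thus $\bar\alpha_a\le k^k\Sigma_a$ for $a\ne a^*$. Since $G_a$ is nonincreasing, for $a\neq a^*$ we get
$$G_a(i)\le\min\Big(\frac1{\Sigma_a},\frac1{i+1}\Big)\le\frac{C}{1+i+\bar\alpha_a}.$$
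When $a^*\ge2$, we also need the convolution of $G_0$ and $G_1$. Of two integers with sum $i$, one is at least $i/2$, so
$$(G_0*G_1)(i)\le\min\Big(\frac1{\max(\Sigma_0,\Sigma_1)},\frac4{i+2}\Big)\le\frac C{1+i+\bar b_1}.$$
In all cases, with indices ranging over $1,\dots,k$,
$$p_\beta\le C\sum_{j}\prod_{a\ne j}\frac1{1+b_a+\bar b_a},\qquad\text{hence}\qquad (T_0)_{\beta\beta}\le C\sum_j\prod_{a\ne j}\log\Big(1+\frac n{1+b_a}\Big).$$
This gives the bound on $\|T_0\|$. The bound on $\|T_0\|_F$ follows from $\sum_{b=0}^n\log^2(1+\frac n{1+b})=O(n)$. ∎

### 2.2 Bound on the operator of the common zeros

**Lemma 5.** *Let $L=\log^3n$. With probability at least $1-C\delta e^{-L}$, we have $\|T_{k-1}\|\le\log^Cn$ and $\|T_{k-1}\|_F^2\le C\delta$.*

*Proof.* As in [17], we add one equation at a time with the Poincaré–Lelong formula. Fix $1\le j\le k-1$, condition on $F_1,\dots,F_{j-1}$, and write $T=T_{j-1}$. On $Z_{j-1}$, consider the operator-valued measures
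$$dM=\Pi\,\omega^{k-j},\qquad dM'=(dd^c\Pi+\Pi\,\omega)\wedge\omega^{k-1-j}.$$
They have three properties.

- *Both are positive.* For $h\in H$, write $\langle\Pi h,h\rangle=|h|^2/K=e^\varphi$ outside the zeros of $h$. There $dd^c\varphi=-\omega$, so $dd^ce^\varphi+e^\varphi\omega=\frac i{2\pi}e^\varphi\,\partial\varphi\wedge\bar\partial\varphi\ge0$. The inequality extends everywhere by continuity.
- *Both have total mass $T$*, by Stokes' theorem.
- *Both have trace $\omega^{k-j}$*, because $\operatorname{tr}\Pi=1$.

Let $\ell_j(y)=\ell(\langle F_j,e_y\rangle)$. The Poincaré–Lelong formula on $Z_{j-1}$ reads $[Z_j]=\omega+2\,dd^c\ell_j$. Therefore
$$T_j=T+2\int\ell_j\,(dM'-dM).\tag{7}$$

The part of this integral where $|\ell_j|>L$ has expected trace norm at most $C\delta e^{-L}$. Outside an event of that probability, its trace norm is at most $1$. Then (7) gives
$$\|T_j\|\le(1+4L)\|T\|+2.\tag{8}$$

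We turn to the Frobenius norm. The measure $\operatorname{tr}(dM(y)\,dM(y'))$ is nonnegative and symmetric. So for every bounded real function $g$,
$$\Big\|\int g\,dM\Big\|_F^2=\iint g(y)g(y')\operatorname{tr}(dM(y)\,dM(y'))\le\int g^2\operatorname{tr}(T\,dM),$$
and the same holds for $M'$. With
$$d\lambda=\operatorname{tr}\big(T(dM+dM')\big),\qquad I=\int\min(\ell_j^2,L^2)\,d\lambda,$$
we obtain $\|T_j\|_F\le\|T\|_F+4\sqrt I+2$ outside the same event.

The measure $\lambda$ has mass $2\|T\|_F^2$ and is bounded by $2\|T\|\,\omega^{k-j}$. Hence $\|\int\Pi\,d\lambda\|\le s$ with $s=2\|T\|^2$. Moreover, $e^t\le1+te^t$ and $\min(\ell^2,L^2)/L\le|\ell|$ imply
$$\mathbb E\exp\big(\min(\ell(\xi)^2,L^2)/L\big)\le1+C/L.$$
By (6), $\log\mathbb Ee^{I/(sL)}\le C|\lambda|/(sL)$. Thus $I\le C|\lambda|+sL^2$ except with probability $e^{-L}$, and then
$$\|T_j\|_F\le C\|T\|_F+CL\|T\|+2.\tag{9}$$
Starting from Lemma 4, we apply (8) and (9) $k-1$ times. Since $\delta\ge n$, the powers of $\log n$ in (9) are absorbed by $\sqrt\delta$. ∎

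### 2.3 Bound on the moments

We now prove Lemma 3. It suffices to treat even integers $q\le2\log n$. Let $U=\log|R(x)|$, and let $\mathbb E^{(a)}$ be the expectation over $F_a$ alone. We have
$$u(x)=\sum_{a=1}^k\mathbb E^{(1)}\cdots\mathbb E^{(a-1)}\big(U-\mathbb E^{(a)}U\big).$$
By Jensen's inequality, the symmetry of $|\operatorname{Res}|$ and Poisson's formula,
$$\|u(x)\|_q\le k\|S\|_q,\qquad S=U-\mathbb E^{(k)}U=\sum_{y\in Z_{k-1}}\ell(\langle F_k,e_y\rangle).$$

Given $F_1,\dots,F_{k-1}$, the $L^q$ norm of $S$ is always at most $\delta\|\ell(\xi)\|_q\le Cq\delta$. The exceptional event of Lemma 5 therefore contributes at most $Cq\delta\,(C\delta e^{-L})^{1/q}=o(1)$. From now on we fix $F_1,\dots,F_{k-1}$ outside this event, and we let $s=\|T_{k-1}\|$.

With $\eta=\delta^{-1/8}$, split $\log|t|=\phi(t)-\psi(t)$, where
$$\phi(t)=\tfrac12\log(|t|^2+\eta^2),\qquad\psi(t)=\tfrac12\log(1+\eta^2/|t|^2).$$
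Accordingly $S=S_\phi-S_\psi$, where both sums are centered.

*The singular part.* Bounding the Gaussian density by $1/\pi$ and rescaling by $\eta$ gives $\mathbb E[\psi(\xi)^2e^{\psi(\xi)}]\le C\eta^2$. Hence
$$\log\mathbb Ee^{t(\psi(\xi)-\mathbb E\psi(\xi))}\le Ct^2\eta^2\qquad(-1\le t\le1).$$
By (6), $\log\mathbb Ee^{tS_\psi}\le C\delta s\eta^2t^2\le C\delta t^2$ for $|t|\le1/s$. We take $t=\pm\sqrt{q/\delta}$ and use $|v|^q\le q^qe^{|v|}$. This yields $\|S_\psi\|_q\le C\sqrt{q\delta}$.

*The smooth part.* The function $\phi$ is radial and $\operatorname{Var}\phi(\xi)\le C$. Its centered Hermite expansion starts in degree $2$, so
$$\operatorname{Var}S_\phi\le C\sum_{y,y'\in Z_{k-1}}|\langle e_y,e_{y'}\rangle|^2=C\|T_{k-1}\|_F^2\le C\delta.$$
View $S_\phi$ as a function of the real standard Gaussian vector $g=\sqrt2F_k$. The map $F\mapsto(\langle F,e_y\rangle)_{y\in Z_{k-1}}$ has norm $\sqrt s$. Thus the gradient of $S_\phi$ is bounded by $A_1=C\sqrt{s\delta}/\eta$, and its Hessian has operator norm at most $A_2=Cs/\eta^2$.

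We follow Chatterjee's second order Poincaré method [4]. With $g'$ an independent copy of $g$, let
$$\Gamma(g)=\int_0^1\mathbb E_{g'}\big\langle\nabla S_\phi(g),\nabla S_\phi(tg+\sqrt{1-t^2}\,g')\big\rangle\,dt.$$
The Gaussian covariance identity gives $\mathbb E[S_\phi\,h(S_\phi)]=\mathbb E[\Gamma\,h'(S_\phi)]$ for every polynomial $h$. In particular $\mathbb E\Gamma=\operatorname{Var}S_\phi$. Taking $h(t)=t^{q-1}$ and using Hölder's inequality, we get $\|S_\phi\|_q^2\le q\|\Gamma\|_{q/2}$.

Finally, $\Gamma$ is $2A_1A_2$-Lipschitz. Gaussian concentration gives
$$\|\Gamma\|_{q/2}\le C\delta+C\sqrt q\,A_1A_2\le C\delta+\delta^{7/8}\log^Cn\le C\delta.$$
So $\|S_\phi\|_q\le C\sqrt{q\delta}$, and Lemma 3 is proved. ∎

## 3. Upper bound on the condition number

Lemma 3 controls $R$ at deterministic points. To control $R'$ at the roots, we average $\log|R|$ over small disks that contain a single root. The next lemma shows that a polynomially small radius is enough.

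**Lemma 6.** *There is a constant $C$ such that, with probability $1-O(1/n)$:*

*(i) every root of $R$ satisfies $1/d\le|\zeta|\le d$;*

*(ii) any two roots of $R$ are at distance greater than $n^{-C}$.*

We prove it in Section 3.1, and deduce Theorem 1(i) in Section 3.2.

### 3.1 Separation of the roots

Both bases have the following property. If $\alpha'$ is obtained from $\alpha$ by moving one unit between two of $\alpha_0,\dots,\alpha_k$, then
$$1/n\le\sigma_{\alpha'}^2/\sigma_\alpha^2\le n.\tag{10}$$

*Proof of (i).* Let $\mathcal B$ be the set of $z$ with $1/d\le|z_a|\le d$ for all $a$, and let $z_0=1$. Outside $\mathcal B$, there are indices $a,a'\in\{0,\dots,k\}$ with $|z_a/z_{a'}|\le1/d$. Moving one unit from $\alpha_a$ to $\alpha_{a'}$ and using (10), we get $\sum_{\alpha_a\ge1}w_\alpha\le n/d^2$. Thus $\bar\alpha_a\le n^2/d^2$. By (4), the expected number of solutions outside $\mathcal B$ is at most $Cn/d\le C/n$.

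*Proof of (ii).* By the two-point Kac–Rice formula [1, Ch. 6], the expected number of pairs of distinct solutions has density
$$\frac{\mathbb E\big[\,|J(z)J(z')|^2\ \big|\ f(z)=f(z')=0\,\big]}{\big(\pi^2K(z)K(z')\,\vartheta\big)^k},\tag{11}$$
where $\vartheta K(z)$ is the variance of $f_1(z)$ given $f_1(z')=0$. We bound (11) for $z,z'\in\mathcal B$.

We begin with the denominator. The variance $\vartheta K(z)$ is the maximum of $|h(z)|^2/\|h\|^2$ over the polynomials $h$ of degree at most $n$ that vanish at $z'$, where the monomials $\sigma_\alpha Z^\alpha$ are orthonormal. Take a dominant monomial at $z$, and lower one exponent if its degree is $n$. By (10), this gives $|\alpha|<n$ with $w_\alpha\ge n^{-C}$. Choose $a$ with $|z_a-z'_a|\ge|z-z'|/\sqrt k$. The polynomial $h=\sigma_\alpha Z^\alpha(Z_a-z'_a)$ has norm at most $\sqrt n+d$, which shows that
$$\vartheta\ge n^{-C}|z-z'|^2.$$

Now consider the numerator. Within distance $1/(2nd)$ of $z$, the first and second derivatives of $f_a$ have standard deviation at most $n^C\sqrt{K(z)}$, and conditioning only decreases it. Given $f_a(z)=f_a(z')=0$, the derivative of $f_a$ at $z$ along the unit vector pointing to $z'$ has standard deviation at most $n^C|z-z'|\sqrt{K(z)}$. This follows from Taylor's formula if $|z-z'|\le1/(2nd)$, and from the previous bound otherwise.

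We compute $J(z)$ in an orthonormal basis that contains this vector. Its conditional fourth moment is then at most $n^C|z-z'|^4K(z)^{2k}$, and likewise at $z'$. By Cauchy–Schwarz, (11) is at most
$$n^C|z-z'|^{4-2k}\le n^C|y-y'|^{4-2k}.$$
The last function is locally integrable in $y'\in\mathbb R^{2k-2}$. So the expected number of pairs in $\mathcal B$ with $|x-x'|\le\rho$ is at most $n^C\rho^2$. This is at most $1/n$ when $\rho$ is a small enough power of $n$. ∎

### 3.2 Bound at all the roots

Let $\rho=n^{-C}\le1/(4d^2)$ be smaller than the separation in Lemma 6, and let $q=\log n$. By Lemma 3 and Markov's inequality, with probability at least $1-1/n$,
$$\int_{|x|\le2d}|u(x)|^q\,dx\le n^C\big(C\sqrt{q\delta}\big)^q.$$
Note that $n^{C/q}=e^C$. By Hölder's inequality, the mean of $|u|$ is then at most $C\sqrt{\delta\log n}$ on every disk $D(x,\rho)$ with $1/d\le|x|\le d$. By (3), $\mu$ differs from $\mu(|x|)$ by at most $1$ on such a disk. Hence, for all these $x$ simultaneously,
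$$\Big|\frac1{\pi\rho^2}\int_{D(x,\rho)}\log|R|\ -\ \mu(|x|)\Big|\le C\sqrt{\delta\log n}.\tag{12}$$

Assume also the conclusions of Lemma 6, and let $\zeta$ be a root. Since $\log|R|$ is subharmonic, (1) and (12) give
$$\log\widetilde R(|\zeta|)\le\mu(|\zeta|)+C\sqrt{\delta\log n}.$$
The disk $D(\zeta,\rho)$ contains no other root, so the mean of $\log|R|$ on it equals $\log|R'(\zeta)|+\log\rho-\frac12$. By (12) and $|\zeta|\ge1/d$,
$$\log|\zeta R'(\zeta)|\ge\mu(|\zeta|)-C\sqrt{\delta\log n}.$$
Subtracting the two inequalities proves Theorem 1(i). ∎

## 4. Lower bound on the condition number

We condition the system to have a solution at $z$. We then show that $|R|$ has a high peak on the circle through the corresponding root, while $R'$ is not unusually large at the root. Call $z$ *$\theta$-central* if $\bar\alpha_a\ge\theta n$ for all $0\le a\le k$.

**Lemma 7.** *Fix $\theta>0$ and $0<c<\sqrt{k!/8}$. Let $z$ be $\theta$-central, with first coordinate $\zeta$, and let $r=|\zeta|$. Uniformly in $z$:*

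*(i) $\mathbb E_z\big(\log|\zeta R'(\zeta)|-\mu(r)\big)^+\le C\sqrt\delta$;*

*(ii) the probability that $\max_{|x|=r}u(x)\ge c\sqrt{\delta\log n}$ tends to $1$, under $\mathbb P_z$ and under $\mathbb P$.*

This lemma implies Theorem 1(ii). Apply it with a constant $c'$ between $c$ and $\sqrt{k!/8}$. By (1) and Markov's inequality,
$$\mathbb P_z\big(\log\operatorname{cond}(R,\zeta)\le c\sqrt{\delta\log n}\big)=o(1)$$
uniformly over the $\theta$-central points. By (4) and (5), the expected number of roots with such a condition number is at most $C\theta d+o(d)$, and $\theta$ is arbitrary.

Both parts of the lemma use the inequality
$$\mathbb E_z\Phi\le\mathbb E\Phi,\tag{13}$$
which holds for every nonnegative plurisubharmonic function $\Phi$ of the system, and in particular for every nonnegative convex one. Indeed, $f$ is the sum of a system with law $\mathbb P_z$ and an independent system whose law is invariant under multiplication by $e^{it}$. So (13) follows from the submean inequality on circles.

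### 4.1 Bound on the derivative

By Cauchy's inequality, $|\zeta R'(\zeta)|\le d\max_{|x-\zeta|\le r/d}|R(x)|$. For each such $x$, we bound $\log|R(x)|$ by its mean on $D(x,r/d)$ and use (3). This gives
$$\big(\log|\zeta R'(\zeta)|-\mu(r)\big)^+\le\log d+C+4\operatorname*{mean}_{D(\zeta,2r/d)}|u|.$$
By Lemma 3, the right side has expectation at most $C\sqrt\delta$ under $\mathbb P$. The left side is plurisubharmonic, because $R'(\zeta)$ is a polynomial in the coefficients of the system. Thus (13) proves (i).

### 4.2 Decorrelation along the circle

For $|x|=|x'|=r$, the covariance of $X_{a,\beta}(x)$ and $X_{a,\beta}(x')$ in (2) is $\chi_\beta(x/x')$, where
$$\chi_\beta(t)=\sum_{i=0}^{b_1}g_\beta(i)\,t^i,\qquad g_\beta(i)=\sigma_{i,\beta}^2r^{2i}/v_\beta,\qquad b_1=n-|\beta|.$$
Different pairs $(a,\beta)$ give independent processes. We claim that
$$\max_ig_\beta(i)\le C_\theta(1+b_1)^{-1/2},$$
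where $C_\theta$ depends on $k$ and $\theta$.

In the elliptic case, $g_\beta$ is binomial with parameter $r^2/(1+r^2)$, and $r^2=\bar\alpha_1/\bar\alpha_0\in[\theta,1/\theta]$. The claim is the usual bound on binomial probabilities.

In the hyperbolic case, $g_\beta(i)$ is proportional to $r^{2i}$. If $r<1$, then $\theta n\le\bar\alpha_1\le r^2/(1-r^2)$, so $r^{-2n}\le e^{1/\theta}$. If $r>1$, the same argument with $\bar\alpha_0$ gives $r^{2n}\le e^{1/\theta}$. In all cases $g_\beta(i)\le e^{1/\theta}/(1+b_1)$, and the claim follows.

Parseval's identity now gives
$$\operatorname*{mean}_{|t|=1}|\chi_\beta(t)|^2\le C_\theta(1+b_1)^{-1/2}.\tag{14}$$
We draw two consequences.

First, let $W=\frac1N\sum_\beta|\chi_\beta|^2$, which lies in $[0,1]$ on the unit circle. Each value of $b_1$ occurs $O(n^{k-2})$ times, so
$$\operatorname*{mean}_{|t|=1}W(t)\le C_\theta n^{-1/2}.\tag{15}$$

Second, under $\mathbb P_z$ the $k$ vectors $X_a(x)\in\mathbb C^N$ are independent, with covariance $\mathrm{Id}-V_xV_x^*$. Here $V_x$ is the covariance of $X_a(x)$ with $f_a(z)/\sqrt{K(z)}$ under $\mathbb P$, and
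$$|V_x|^2=\sum_\beta p_\beta\,|\chi_\beta(x/\zeta)|^2.$$
Since $\bar b_1\ge2\theta n$, the indices with $b_1\ge\theta n$ have total $p$-mass at least $\theta$. The other indices thus contribute at most $1-\theta$ to $|V_x|^2$. By (14), those with $b_1\ge\theta n$ contribute at most $\theta/2$, except for a fraction $o(1)$ of the points $x$.

Outside this exceptional set, $|V_x|^2\le1-\theta/2$. The density of $X(x)$ under $\mathbb P_z$ is then at most $(2/\theta)^k$ times its density under $\mathbb P$.

### 4.3 Existence of a high peak

We create a peak by slightly inflating $X(x)$ at a random point of the circle, and we show that this barely changes the law of the system. The comparison uses the second moment of a likelihood ratio, as in the theory of signal detection [10].

Choose $0<\gamma<1/2$ such that $c<\frac12\sqrt{\gamma\,k!}$, and let
$$\varepsilon=\sqrt{\frac{\gamma\log n}{kN}},\qquad\Lambda_x=(1+\varepsilon)^{-kN}\exp\Big(\frac\varepsilon{1+\varepsilon}|X(x)|^2\Big),\qquad\Lambda=\operatorname*{mean}_{|x|=r}\Lambda_x.$$
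Under the probability $\Lambda_x\mathbb P$, the vector $X(x)$ is a standard Gaussian vector multiplied by $\sqrt{1+\varepsilon}$. As $R(x)$ is a form of degree $k\delta$ in $X(x)$, the law of $u(x)$ is translated by exactly
$$\Delta=\frac{k\delta}2\log(1+\varepsilon)\sim\frac12\sqrt{\gamma\,k!\;\delta\log n}.\tag{16}$$

*The mean $\Lambda$ is close to $1$.* For standard complex Gaussian variables $\xi,\xi'$ with correlation $\chi$, and for $0\le t<1/2$, we have
$$\mathbb Ee^{t(|\xi|^2+|\xi'|^2)}=\big((1-t)^2-t^2|\chi|^2\big)^{-1}.$$
With $\chi_\beta$ and $W$ evaluated at $x/x'$, this gives
$$\mathbb E[\Lambda_x\Lambda_{x'}]=\prod_\beta(1-\varepsilon^2|\chi_\beta|^2)^{-k}\le\exp\Big(\frac{\gamma\log n}{1-\varepsilon^2}\,W\Big)\le1+n^{\gamma/(1-\varepsilon^2)}\,W.$$
The last step uses convexity and $0\le W\le1$. Since $\gamma<1/2$, (15) implies $\mathbb E\Lambda^2\le1+o(1)$.

Each $\Lambda_x\Lambda_{x'}$ is a convex function of the system, so (13) gives $\mathbb E_z\Lambda^2\le1+o(1)$ as well. On the other hand, a Gaussian integral gives
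$$\mathbb E_z\Lambda_x=(1+\varepsilon|V_x|^2)^{-k}\in[1-k\varepsilon,1].$$
Therefore $\mathbb E_z|\Lambda-1|^2=o(1)$.

*Conclusion.* Let $\mathcal E$ be the event that $u(x)<c\sqrt{\delta\log n}$ on the whole circle. Let $x$ be outside the exceptional set of Section 4.2. Both $\Lambda_x$ and $u(x)$ are functions of $X(x)$, so
$$\begin{aligned}\mathbb E_z[\Lambda_x\mathbf 1_{\mathcal E}]&\le(2/\theta)^k\,\mathbb E\big[\Lambda_x\mathbf 1_{u(x)<c\sqrt{\delta\log n}}\big]\\&=(2/\theta)^k\,\mathbb P\big(u(x)<c\sqrt{\delta\log n}-\Delta\big).\end{aligned}$$
This is $O(1/\log n)$ by (16), Chebyshev's inequality and Lemma 3 with $q=2$.

For the exceptional points we use $\mathbb E_z\Lambda_x\le1$. Averaging over the circle gives $\mathbb E_z[\Lambda\mathbf 1_{\mathcal E}]=o(1)$. Hence
$$\mathbb P_z(\mathcal E)\le\mathbb E_z[\Lambda\mathbf 1_{\mathcal E}]+\mathbb E_z|\Lambda-1|=o(1).$$
The same argument, with $V_x=0$ and no exceptional set, applies to $\mathbb P$. This proves (ii), and completes the proofs of Lemma 7 and Theorem 1. ∎

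## 5. Applications to root finding

It remains to prove Theorem 2.

### 5.1 Sufficient precision

Assume the conclusions of Theorem 1(i) and Lemma 6. Let $\kappa=\exp(C\sqrt{\delta\log n})$ bound all the condition numbers, and let $\eta=2^{-m/2}$. If the constant in $m_0$ is large enough and $m\ge m_0$, then $12d^2\kappa\eta\le1$, and the disks $D(\zeta,\eta|\zeta|)$ are disjoint.

Let $E$ be a polynomial of degree at most $d$ such that
$$\widetilde E(|\zeta|)\le2^{-m}\widetilde R(|\zeta|)\quad\text{at every root }\zeta.\tag{17}$$
This holds when $R+E$ is an $m$-bit perturbation of $R$.

On $D(\zeta,\eta|\zeta|)$, every polynomial $g$ of degree at most $d$ satisfies $|g^{(j)}|\le3d^j\,\widetilde g(|\zeta|)/|\zeta|^j$. We apply this to $E$, $E'$ and $R''$. On the closed disk, we obtain
$$|(R+E)(x)-R'(\zeta)(x-\zeta)|\le6d^2\kappa\eta^2\,|\zeta R'(\zeta)|\le\tfrac12\eta\,|\zeta R'(\zeta)|,$$
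$$|(R+E)'(x)-R'(\zeta)|\le6d^2\kappa\eta\,|R'(\zeta)|\le\tfrac12|R'(\zeta)|.$$
By the first inequality and Rouché's theorem, $R+E$ has exactly one root in the disk. This proves Theorem 2(i). By the second inequality, this root has condition number at most $12\kappa\le2^m$.

### 5.2 Complexity

We use the following result [9, Root finding theorem]. For a polynomial of degree $d$ with floating-point coefficients whose exponents are bounded by $\tau$, the roots of condition number at most $2^m$ can be computed to $m$ significant bits in $\widetilde O(d(m+\log\tau))$ bit operations.

Take $m=m_0$ and make $R$ monic. By Lemma 6(i), its coefficients have modulus at most $(2d)^d$, and its constant coefficient has modulus at least $d^{-d}$. Let the coefficients smaller than $2^{-m-1}d^{-2d-1}$ underflow to zero, and round the others with relative error at most $2^{-m-1}$.

The discarded terms contribute at most $2^{-m-1}d^{-d}$ to $\widetilde E(|\zeta|)$, so (17) holds. The exponents are bounded by $\tau=O(d\log d+m)$. By Section 5.1, the algorithm of [9] finds all the roots of the rounded polynomial, at a cost of
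$$\widetilde O(dm_0)=\widetilde O\big(d^{3/2-1/(2k)}\big)$$
bit operations. The outputs are within $O(d\,2^{-m/2})$ of the roots of $R$. This is much smaller than the separation in Lemma 6(ii), so they provide isolating disks. This proves Theorem 2(ii).

### 5.3 Necessary precision

Let $|\zeta|=1$. By symmetry, the point $(\zeta,1,\dots,1)$ is $\frac1{k+1}$-central. Choose $c'$ between $c$ and $\sqrt{k!/8}$. With probability tending to $1$, Lemma 7(ii) and Lemma 3 give
$$\log\widetilde R(1)\ge\mu(1)+c'\sqrt{\delta\log n},\qquad\log|R(\zeta)|\le\mu(1)+(c'-c)\sqrt{\delta\log n}.$$
Then $|R(\zeta)|\le2^{-m}\widetilde R(1)$. Writing $R=\sum R_jx^j$, the polynomial
$$\sum_j\Big(R_j-\frac{R(\zeta)}{\widetilde R(1)}\,|R_j|\,\zeta^{-j}\Big)x^j$$
is an $m$-bit perturbation of $R$ that vanishes at $\zeta$. This proves Theorem 2(iii). ∎
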